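# Linear Networks of Subpolynomial Size for Convex Arc Costs Whose Values and Conjugates Have Shallow Circuits

Claude

*Autonomous unpublished manuscript*

An integer convex cost flow problem becomes linear when each arc of capacity $U$ is replaced by $U$ parallel arcs, a number exponential in the length of the data. We show that far fewer arcs suffice under a purely computational hypothesis, with no assumption on smoothness or curvature. Let $c$ be an integer-valued convex function on $\{0,\dots,U\}$, where $U$ and the values have $B$ bits. Suppose that $c$ and its conjugate are computed by Boolean circuits of depth $D\ge\log_2B$. For every $k\ge1$ we construct a two-terminal network with linear costs and dyadic rational data in which the minimum cost of sending $t$ units is exactly $c(t)$. It has at most $U^{1/k}2^{C^kD}$ arcs, where $C$ is an absolute constant. Thus $U^{o(1)}$ arcs suffice when $D=o(\log U)$. An $\epsilon$-approximate version holds for real convex costs with a Lipschitz derivative whose values and proximal maps have shallow circuits.

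## 1 INTRODUCTION

Consider a directed graph with $n$ nodes, a set $A$ of $m$ arcs, and incidence matrix $E$. Each arc has integer bounds $l_a\le u_a$, with $u_a-l_a\le U$, and a convex cost $c_a$. The separable convex cost flow problem is

$$\mathrm P:\qquad \text{minimize }\sum_{a\in A}c_a(x_a)\quad\text{subject to}\quad Ex=0,\quad l\le x\le u .$$

Minoux [11] solved its integer version by extending the scaling technique of Edmonds and Karp [5]. Hochbaum and Shanthikumar [9] treated more general constraints. Higashikubo, Fukushima and Ibaraki [8] found $\epsilon$-optimal flows in polynomial time when the derivatives are Lipschitz continuous. Later results include a strongly polynomial algorithm for quadratic costs [12], almost-linear time for a broad class of convex costs [3], and near-linear time for linear costs [14].

Scaling methods repeatedly adjust a piecewise linear approximation. The experiments in [8] show why: when one fine approximation is solved directly, the time doubles with each binary digit of accuracy. We ask whether a linear model fixed in advance really has to be so large. A two-terminal network with linear costs *represents* $c$ if it can carry exactly the amounts $t\in[0,U]$ and its minimum cost is the linear interpolant of $c(0),\dots,c(U)$. Such a network can replace an arc whatever the rest of the problem is.

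Small representations are known for special costs. Zadeh's networks [15], in the form given by Disser and Skutella [4], have successive path costs $0,1,2,\dots$. They therefore represent $t(t-1)/2$ with $O(\log U)$ arcs. If general linear programs are allowed, there are small formulations for the disc [1] and for polynomials of fixed degree [2]. These constructions rest on reflection symmetries. On the other hand, a counting argument of Fiorini, Rothvoß and Tiwary [6] shows that some integer convex costs need $\Omega(\sqrt{U/\log U})$ arcs.

We replace symmetry by the assumption that $c$ and its conjugate $c^*(\lambda)=\max_t(\lambda t-c(t))$ have circuits of small depth $D$, with gates of fan-in two. The slopes of $c$ may alternate between long constant stretches and large jumps at every scale. Theorem 1 gives a representation with $U^{1/k}2^{C^kD}$ arcs for every $k$. This is subpolynomial in $U$ for a suitable $k$ when $D=o(\log U)$, but it is not polynomial in $\log U$. We do not claim a faster algorithm for P.

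The construction reuses a few small networks, each of which traces a short piece of the kilter diagram and is then reset for another piece. Resetting takes more flow and more tension than the piece provides. However, networks in series can be reset by the same flow, and networks in parallel by the same tension. Circuits built into the network direct this process. The simulation of circuits by flows goes back to Goldschlager, Shaw and Staples [7].

Section 2 arranges the reuse, allowing some arc costs to depend on the piece. Section 3 removes that dependence. Section 4 proves the theorems, and Section 5 discusses the hypotheses.

## 2 SUCCESSIVE SUBDIVISIONS OF THE KILTER DIAGRAM

A *linear network* has finite bounds and a unit cost $\gamma_a$ on each arc. Some of its nodes are *terminals*. A flow obeys the bounds and is conserved at the other nodes. Its *supply* $I_v$ at a terminal $v$ is outflow minus inflow.

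Given potentials $\pi$, the tension of an arc $a=(v,v')$ is $\theta_a=\pi_{v'}-\pi_v$. A pair $(x,\pi)$ is a *state* if every arc is in kilter: $x_a$ is at its lower bound when $\theta_a<\gamma_a$, and at its upper bound when $\theta_a>\gamma_a$. For any other flow $x'$, summing $(\gamma_a-\theta_a)(x'_a-x_a)\ge0$ gives

$$\gamma x'-\gamma x\ \ge\ -\sum_v\pi_v(I'_v-I_v).\tag{2.1}$$

Hence a state has minimum cost for its supplies. Also, (2.1) is an equality for two states with the same terminal potentials.

A *move* is a segment joining two states with the same potentials (a *horizontal* move) or the same flow (a *vertical* move). All its points are states. Moves of length zero are allowed.

In Sections 2 and 3 we assume that $c(0)=0$, that $U\le2^B$, and that the slopes $g(t)=c(t+1)-c(t)$ are integers in $[0,2^B]$. Both $c(t)$ and $\#\{t:g(t)<\lambda\}$ are computed in depth $D\ge\log_2(B+1)$. Iterated sums, products, comparisons and division by a constant have depth logarithmic in their input length [13].

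A *piece* of length $N$ is an integer triple $\Pi=(t_0,\lambda',\lambda'')$ with $0\le t_0\le U-N$ and $0\le\lambda'\le\lambda''\le2^B$. Its *height* is $h=\lambda''-\lambda'$. Its *diagram* is the staircase from $(0,0)$ to $(N,h)$ whose horizontal edge over $[t,t+1]$ has ordinate

$$\min\{\max\{g(t_0+t),\lambda'\},\lambda''\}-\lambda'.$$

The area under the diagram is computable from $\Pi$ in depth $O(D)$.

**Definition.** Let $q>0$ be even, and let $L\ge2^{qD}$ be a power of two. An *$(N,j)$-player with parameters $(q,L)$* is a linear network with at most $L$ terminals, two of which are called *in* and *out*. For every piece $\Pi$ of length $N$ and height at most $2^j$ it has a *tour*. The tour starts at the zero state $(0,0)$, makes $q$ moves, *plays* $\Pi$, and returns to the zero state in $q$ moves. Each series of moves alternates, beginning with a horizontal one. We require the following.

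**(P1)** The play has a state for each point $(t,\lambda)$ of the diagram. Relative to its first state, $I_{\rm in}$ has increased by $t$, $I_{\rm out}$ has decreased by $t$, and the other supplies are unchanged. Each terminal potential is a $\frac12$-Lipschitz function of $\lambda$. The potential $\pi_{\rm in}$ has decreased by $\lambda/2$, and $\pi_{\rm out}$ has increased by $\lambda/2$.

**(P2)** Throughout the tour, $\sum_v|I_v|\le LN$, and $|\pi_v|\le L2^j$ at every terminal.

**(P3)** At the endpoints of the moves, called *corners*, the supplies and terminal potentials are multiples of $2^{-L}$. They are computable from $\Pi$ in depth $\log_2L$.

By (2.1), the cost of the play up to abscissa $t$ is

$$\theta_0t+(\text{area under the diagram over }[0,t]),\tag{2.2}$$

where $\theta_0$ is the initial value of $\pi_{\rm out}-\pi_{\rm in}$. So (2.1) and (2.2) determine the cost at every corner.

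Suppose that $(N,i)$-players with parameters $(q,L)$ are given for $0\le i\le B$. We shall build a $(TN,j)$-player, where $3$ divides $T$, $TN\le U$ and $j\le B$. Let $\Pi$ be a piece for it, of height $h$. We write *few* for $L^{O(1)}$. A quantity is *easy* if it has few bits and is computable in depth $O(\log L)$ from $\Pi$ and its indices. All implied constants are absolute. Note that $T$ need not be few. Put

$$W=32L^3,\qquad M=64L^4W,\qquad Z=L2^j.$$

**Stages.** Cut the diagram at the points $(\alpha N,\lambda_\alpha)$. Here $\lambda_0=0$, $\lambda_T=h$, and otherwise $\lambda_\alpha$ is the ordinate of the edge over $[\alpha N,\alpha N+1]$. Each of the $T$ parts is the diagram of a piece. Split its slope interval at an integer, obtaining a lower piece for *stage 1* and an upper piece for *stage 2*. A point of the part then gives one point on each of the two diagrams. Their abscissas agree, and their ordinates add up to the original ordinate.

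Let $z_\alpha$ be the total height of the first $\alpha$ pieces of a stage. We choose the splits in consecutive groups of three so that, when $3\mid\alpha$, we have $z_\alpha=\lfloor\lambda_\alpha/2\rfloor$ in stage 1 and $z_\alpha=\lceil\lambda_\alpha/2\rceil$ in stage 2. In a group of height $h'$, each stage is due at least $\lfloor h'/2\rfloor$. The two parts of least height each have at most that height. Give one wholly to stage 1 and the other wholly to stage 2, and split the third as required.

In each stage, every group now contains a *flat* piece, that is, one of height zero. The pieces, the numbers $z_\alpha$, and $\min\{\alpha:z_\alpha\ge z\}$ are computable in depth $O(D)$. The following definitions apply to each stage separately.

**Columns and rows.** A piece that is not flat is a *job*. The *cell* of class $i$ and number $e$ is the interval $[e2^i,(e+1)2^i]$. Job $\alpha$ *owns* the smallest cell containing $[z_\alpha,z_{\alpha+1}]$, and has the class of that cell. The midpoint of the cell is interior to $[z_\alpha,z_{\alpha+1}]$. So a cell has at most one owner, which is easy to find.

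The *column* of the job is $(i,\,e\bmod W)$, where $0\le i\le j$. Divide the indices $\alpha$ into consecutive batches of $M$. The *row* of a job is the number, modulo $W$, of earlier jobs in its batch with the same column. Columns and rows are easy.

**Windows.** A run of consecutive pieces is *long* for class $i$ if it has at least $4M$ pieces and total height at least $5LW2^i$. On each side of a piece, moving away from it, lay off up to $q$ successive shortest long runs. These are its *windows*. Its *range* consists of the piece, its windows, and all remaining pieces on any side where fewer than $q$ windows fit. A job is *active* on its range for its own class. Windows are easy, because finding them takes $O(q)$ successive computations of depth $O(D)$ on numbers of $O(B)$ bits.

**Lemma 1.** (1) *The jobs active at a piece $\beta$ are few and are easy to list. If $\beta$ is flat, then*

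$$\sum_{\rm columns}\ \max_{\rm rows}\ \#\{\text{active jobs in that column and row}\}\le M/L.\tag{2.3}$$

(2) *Jobs can be given easy labels from a fixed set of few labels, so that two jobs of the same class and label have disjoint ranges.*

*Proof.* Fix a class $i$. The piece $\beta$ is outside the range of $\alpha$ exactly when $q$ disjoint long runs lie strictly between them. This condition is symmetric. So the active jobs of class $i$ are those in the range of $\beta$.

That range consists of $\beta$ and at most $2q$ runs, each of which is not long after one end piece is removed. Such a run either has at most $4M$ pieces or contains at most $5LW+2$ jobs of class $i$. We list the jobs by inspecting the pieces in the first case, and the end piece and the owners of the cells in the second.

A run of the first kind meets at most five batches. Class $i$ has $W$ columns, so one batch contributes at most $M/W+W$ to (2.3). Since $q\le L$ and $j+1\le L$, the left side of (2.3) is at most

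$$2L^2\left(\frac{5M}W+5W+5LW+2\right)\le\frac{10L^2M}W+24L^3W\le\frac ML .$$

For (2), a job $\alpha'$ of class $i$ whose range meets that of $\alpha$ lies either in the range of $\alpha$ or in the range of one of its two end pieces. These jobs are therefore few and easy to list. Let $p$ be the least prime dividing none of the differences $\alpha-\alpha'$ with $\alpha'\ne\alpha$. Each difference has at most $B$ prime factors, so $p=L^{O(1)}$. The label $(p,\alpha\bmod p)$ has the required property. This is a local colouring in the spirit of Linial [10]. □

We now define a network. For each column take nodes $v_0,\dots,v_W$, with $v_0$ and $v_W$ shared by all columns of the stage. Identify $v_W$ of stage 1 with $v_0$ of stage 2. The two extreme nodes are *in* and *out*. Row $r$ of a column of class $i$ contains one $(N,i)$-player for each label, where $0\le r<W$. Add the following *links*:

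- $(v_r,v)$ and $(v,v_{r+1})$ for every terminal $v$ of a player in row $r$;
- a bypass $(v_r,v_{r+1})$ for each row;
- a bypass $(v_0,v_W)$ for each stage.

All endpoints of links are terminals of the new network. In stage 1, give $v_r$ the *rank* $2r$, and all nodes of the players in row $r$ the rank $2r+1$. In stage 2, add $2W$ to these ranks. Let $\delta_e$ be the difference of ranks across a link $e$.

The following rule specifies flows and potentials as a point traverses the diagram of $\Pi$.

**Algorithm 1.**

(a) In column $(i,s)$, group the cells of class $i$ into *rounds* of $W$ consecutive cells, each starting at a number congruent to $s$ modulo $W$. Assign the cells of a round to the rows cyclically. Begin with the row of the owner of the first cell, or with row $0$ if it has no owner. When the stage has reached total height $z$, let $\rho_r$ be the length of the part of $[0,z]$ assigned to row $r$.

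(b) Each job is performed by the player with its column, row and label. The play takes place while the job's piece is traversed. On either side, the windows receive one move each, the nearest window receiving the move nearest to the play. Moves without a window are regarded as already made if they precede the play, and are postponed if they follow it. A horizontal move is made in $M$ equal parts, during the first $M$ flat pieces of its window. A vertical move proceeds in proportion to $\rho_r$ until $\rho_r$ has grown by $4L2^i$. Otherwise the player stays still.

(c) Put $\pi_{\rm in}=0$ and $\pi(v_{r+1})=\pi(v_r)+2Z+\rho_r$. Add $\pi(v_r)+Z+\rho_r/2$ to the tour potentials of every player in row $r$.

(d) During a job, send $N$ further units through its column, using its player in its own row and the bypasses in the other rows. During a flat piece, deliver each increase of a player's supply by $(v_r,v)$, and remove each decrease by $(v,v_{r+1})$. In each column, use the row bypasses to raise the amounts in all rows to their maximum. Use the stage bypass to raise the total to $N$. Link flows, and the parts of horizontal moves, advance uniformly with the abscissa.

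This rule is well defined. By Lemma 1(2), no player has two active jobs. Every window contains $M$ flat pieces among its first $4M$ pieces, and covers at least $4L$ complete rounds. So its move is completed. By (P2), one part of a horizontal move needs at most $LN/M$ units. By (2.3), the columns together need at most $N$.

Let $d_{\alpha e}\in[0,N]$ be the amount added to link $e$ during piece $\alpha$. It is a multiple of $2^{-L}/M$. Replace $e$ by parallel *adjustable arcs* with bounds $[0,w]$, one for each $\alpha$ and each power of two $w\in[2^{-L}/M,N]$. Such an arc is *used* if $w$ occurs in the binary expansion of $d_{\alpha e}$. The cost of a used arc is the tension of $e$ at the start of piece $\alpha$. An unused arc costs $5Z\delta_e$. Only these costs depend on $\Pi$.

The *empty state* has zero flow and $\pi=-Z\cdot{\rm rank}$. The *full state* has all adjustable arcs saturated, zero flow in the players, and $\pi=5Z\cdot{\rm rank}$.

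**Lemma 2.** (1) *The adjustable costs are easy and lie in $[0,10WZ]$.*

(2) *The network passes from the empty state to the full state by $q+O(1)$ alternating moves, a play of $\Pi$, and $q+O(1)$ alternating moves. Conditions (P1)–(P3) hold with $TN$ in place of $N$ and $L^{O(1)}$ in place of $L$.*

(3) *The cost of the full state is easy.*

*Proof.* Let $y_v$ be the tour potential of a terminal of a player in row $r$. Its two links have tensions $Z+\rho_r/2\pm y_v$. During a vertical move, (P2) gives $|\Delta y_v|\le\Delta\rho_r/2$. During a job, $z$ stays in the cell owned by that job. In the job's column, therefore, only its own $\rho_r$ changes, at the same rate as $z$. So (P1) gives the same inequality during a play.

It follows that every link tension is nondecreasing, and it lies in $[0,3Z\delta_e]$. Moreover, it is constant during piece $\alpha$ whenever $d_{\alpha e}>0$. Indeed, no tension in the stage changes during a flat piece. For a job, use the preceding observation and the rates of $\pi_{\rm in}$ and $\pi_{\rm out}$ in (P1).

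We may therefore fill the used arcs of index $\alpha$ uniformly during piece $\alpha$, and all arcs stay in kilter. By (d), only the supplies at *in* and *out* change. Every terminal lies on a path of links from *in* to *out*, and $\pi_{\rm out}-\pi_{\rm in}=4WZ+\lambda$. Subtracting $\lambda/2$ from all potentials thus gives (P1).

At the ends of a piece, each $\rho_r$ is easy, since every complete round contributes $2^i$. Each player is then at a convex combination of two consecutive corners, with easy dyadic coefficients. Lemma 1 identifies its job. Hence its terminal data are easy, and so are $d_{\alpha e}$ and the costs. This proves (1).

Before the play, make the omitted initial moves of all players simultaneously, with potentials $-Z\cdot{\rm rank}+y$, where $y=0$ at the nodes $v_r$. All link tensions are nonpositive, so the empty adjustable arcs are in kilter. A vertical move then reaches the start of the play.

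After the play, move vertically to the potentials $4Z\cdot{\rm rank}+y$, and make the postponed moves simultaneously. Link tensions lie in $[3Z\delta_e,5Z\delta_e]$, so used arcs can stay full and unused arcs empty. Finally, move vertically to $5Z\cdot{\rm rank}$ and fill the unused arcs by a horizontal move.

Until this last move, the supplies are determined by the corners of the players and the amount $TN$ sent from *in* to *out*. After it, they are independent of $\Pi$. The bounds and the easiness asserted in (2) follow.

The used arcs account for the cost of the play, less the increase in the costs of the few players. Both are easy by (2.1) and (2.2). During each $\alpha$, exactly $N$ units cross each gap between ranks, so $\sum_ed_{\alpha e}\delta_e=4WN$. The total cost of the unused arcs is therefore independent of $\Pi$. This proves (3). □

## 3 ELIMINATION OF THE ADJUSTABLE COSTS

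We now control the adjustable costs through the terminals. An *edge of capacity $w$* is an arc with cost zero and bounds $[-w,w]$. If its ends have different potentials, it must carry $w$ from the lower end to the higher one.

The next lemma uses the familiar device of computing every bit together with its complement. This makes the flow consumed by a circuit independent of its input.

**Lemma 3.** *Let $\sigma_1,\dots,\sigma_r$ be easy bits, and let $w_1,\dots,w_r$ be fixed positive dyadic numbers whose sum $\Omega$ has few bits. There is a network with zero costs, few terminals, $rL^{O(1)}$ arcs and nodes $o_i,\bar o_i$ such that the following hold for each $\Pi$.*

(1) *The nodes are divided into low and high nodes. The node $o_i$ is high exactly when $\sigma_i=1$, and $\bar o_i$ is on the opposite side. The sides of the terminals are easy.*

(2) *Suppose that amounts of absolute value at most $w_i$ are withdrawn at $o_i$ and at $\bar o_i$, with totals $F$ on the low side and $-F$ on the high side. There is a flow meeting these withdrawals that is in kilter whenever the potentials are constant on each side and no smaller on the high side. Its supplies are easy functions of $\Pi$ and $F$, and have total absolute value at most $L^{O(1)}\Omega$.*

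*Proof.* Write each $\sigma_i$ as an AND/OR formula of depth $O(\log L)$, with at least one gate, in the bits of $\Pi$ and their negations. The terminals are these literals, a low node $\mathbf0$ and a high node $\mathbf1$. True literals are high and false literals are low.

Consider a gate at distance $d$ from the root of formula $i$, with inputs $f,f'$. Create eight nodes, one for each triple in $\{f,\bar f\}\times\{f',\bar f'\}\times\{\mathbf0,\mathbf1\}$. Join each to its triple by edges of capacity $4^dw_i$, and put it on the side of the majority. These nodes include the output of the gate and its complement. At the root, these two are $o_i$ and $\bar o_i$.

Choose flows from the roots towards the leaves. The withdrawal or the edges already treated leave an imbalance of at most $4^dw_i$ at a node of the gate. Saturate its dissenting edge, if any. The two agreeing edges can carry the resulting imbalance.

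Exactly six of the 24 edges of each gate join opposite sides. Hence the total flow $F_0$ from low to high nodes is independent of $\Pi$ and of the withdrawals.

Let $F_1\le L^{O(1)}\Omega$ be the total capacity of all edges. For each literal $v$, add arcs $(\mathbf1,v)$ and $(v,\mathbf0)$ with cost zero and bounds $[0,2F_1]$. Give $v$ the supply $-F_1$ if it is true and $F_1$ if it is false. The added arc within its own side balances it, and the other is empty. If $\Pi$ has $\nu$ bits, exactly $\nu$ literals are low. Conservation then gives $I_{\mathbf0}=-I_{\mathbf1}=F_0+F-\nu F_1$. □

Write the adjustable costs in binary, using a fixed set of few consecutive digits $2^d$. Create a *bank* $\ell$ for each link and each digit, and denote its digit by $a_\ell$. An adjustable arc *visits* all banks of its link. In each it has a bit $\sigma$, and its cost is $\sum_\ell a_\ell\sigma$.

Let $Q_\ell=\sum w\sigma$, summed over the arcs visiting $\ell$, where $w$ denotes capacity. To reset a bank we shall need $Q_\ell$. This sum has too many terms to be computed directly, so we first modify the network.

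**Lemma 4.** *We can add $TL^{O(1)}$ auxiliary arcs, of total capacity $L^{O(1)}TN$, between few new terminals, so that every $Q_\ell$ becomes easy. Each auxiliary arc visits two or three banks with easy bits, and its cost is independent of $\Pi$.*

*Proof.* Let $b_\alpha$ be the vector of contributions to $(Q_\ell)$ from the arcs of index $\alpha$. It is easy and nonnegative, and its entries sum to at most a fixed integer $Y=L^{O(1)}N$.

Fix two links, and let $\ell_d,\ell'_d$ be their banks with digit $2^d$. With $\mathbf e_\ell$ denoting a unit vector, consider the few vectors $\xi$ of the forms

$$\mathbf e_\ell-\mathbf e_{\ell_d}\quad(a_\ell=2^d,\ \ell\ne\ell_d),\qquad\quad \mathbf e_{\ell_d}+\mathbf e_{\ell'_d}-\mathbf e_{\ell_{d+1}} .$$

All satisfy $a\cdot\xi=0$.

Process the digits in increasing order. Vectors of the first form divide the current total at digit $2^d$ equally between $\ell_d$ and $\ell'_d$. A vector of the second form replaces it by half that total in $\ell_{d+1}$. At the largest digit, collect everything in $\ell_d$, and call this bank $\ell^*$. We obtain

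$$b_\alpha-\sum_\xi y_{\alpha\xi}\,\xi=\frac{a\cdot b_\alpha}{a_{\ell^*}}\,\mathbf e_{\ell^*},\qquad |y_{\alpha\xi}|\le Y.\tag{3.1}$$

The coefficients are fixed dyadic linear combinations of the entries of $b_\alpha$, so they are easy.

For each $\xi$ take two new terminals. For each $\alpha$, join them by arcs with lower bound zero whose capacities are the powers of two needed to express any possible value of $Y-y_{\alpha\xi}$. Write $\xi=\xi^+-\xi^-$ in positive and negative parts. Arcs occurring in the binary expansion receive the bits $\xi^+$, and the others receive $\xi^-$. Both choices have the same cost.

These arcs contribute a constant vector minus $y_{\alpha\xi}\xi$. By (3.1), $(Q_\ell)$ is now a constant vector plus $(\sum_\alpha a\cdot b_\alpha)\,\mathbf e_{\ell^*}/a_{\ell^*}$. The sum is the cost of the full state, which is easy by Lemma 2(3). □

In the passage of Lemma 2(2), keep the two terminals of $\xi$ at the potentials $0$ and $a\cdot\xi^+$. Keep the auxiliary arcs empty until the last horizontal move, and fill them during it.

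**Lemma 5.** *There are absolute constants $q_0,C_0$ with the following property. If the given $(N,i)$-players have at most $s$ arcs each, then there is a $(TN,j)$-player with parameters $(q+q_0,L^{C_0})$ and at most $L^{C_0}(T+s)$ arcs.*

*Proof.* Number the banks $1,\dots,n_0$. Give a node of rank $r$ the *position* $(n_0+1)r$. Give bank $\ell$ the position of the tail of its link plus $\ell$. Give the tails of auxiliary arcs an integer position below all these, and their heads one above.

Attach to each bank the network of Lemma 3 for the bits and capacities of the arcs visiting it. Replace every adjustable or auxiliary arc, of capacity $w$, by a path through one *switch* in each bank that it visits, in order of position. The tail, the switches and the head are joined by *connectors* of cost zero and bounds $[0,w]$.

A switch with digit $a$ and bit $\sigma$ has an entrance $p$ and an exit $p'$. It consists of

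- an arc $(p,p')$ of cost $a$ and an arc $(p',p)$ of cost zero, both with bounds $[0,2w]$;
- edges $\{\bar o,p\}$ and $\{p',o\}$ of capacity $w$, where $o,\bar o$ are the nodes for its bit.

The resulting network is independent of $\Pi$. It has few terminals and the stated number of arcs.

*Extending the states of Lemma 2.* Suppose a replaced arc carries $x\in[0,w]$. Send $x$ through its connectors. Give each switch the tension $a\sigma$, and each connector except the last the tension zero. The last connector then has the original tension minus the original cost, so it is in kilter.

Put the low and high sides of all banks at fixed potentials $\mp L^{O(1)}2^j$, below and above all switch nodes. Each switch now receives $w$ from the low side and delivers $w$ to the high side. If $\sigma=1$, its arc $(p,p')$ carries $w+x$. If $\sigma=0$, its arc $(p',p)$ carries $w-x$. In each case the other arc is empty, and all arcs are in kilter.

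Apply Lemma 3 with $F=\Omega$. The terminal data of the banks are easy and constant. So the passage of Lemma 2(2) extends to the new network and satisfies (P1)–(P3).

*Reaching the zero state.* Put $\tau=1$ for the extended full state and $\tau=-1$ for the extended empty state. Let $R$ be the largest digit. We make four moves.

1. Move vertically to the following potentials. Each original node has potential $\tau R$ times its position. So do the low side and the switch entrances of each bank. The high side is higher by $a$, and each exit is higher by $a\sigma$. Every connector has tension of sign $\tau$ or zero, so it is in kilter. The switches remain in kilter. Each smaller player has zero flow and constant potential.

2. Make a horizontal move that empties the arc $(p,p')$ of every switch with $\sigma=1$. Both edges of such a switch now have tension zero. Let them carry $x$ from $p$ to $\bar o$ and from $o$ to $p'$, where $x=w$ in the full case and $x=0$ in the empty case. Apply Lemma 3 with $F=\Omega-2Q_\ell$ or $F=\Omega-Q_\ell$, respectively. The new supplies are easy by Lemma 4.

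3. Move vertically to zero potentials. This is possible because only arcs of cost zero carry flow, and the zero state is a state.

4. Move horizontally to zero flow.

Begin the tour with these moves for the empty state, in reverse order, and end it with these moves for the full state. Their corners have easy terminal data, with potentials at most $L^{O(1)}2^j$ and supplies at most $L^{O(1)}TN$ in absolute value. Padding with moves of length zero, and taking $C_0\ge1+q_0$ large enough, gives the required parameters. □

## 4 SUBPOLYNOMIALITY OF THE LINEARIZATION

We first iterate Lemma 5, and then apply the result to problem P.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $c:\{0,\dots,U\}\to\mathbb Z$ be convex, where $U$ and all $|c(t)|$ are less than $2^B$ and $B\ge2$. Suppose that $c(t)$ and $c^*(\lambda)$, for integers $|\lambda|\le2^{B+1}$, are computed by circuits of depth $D\ge\log_2B$. Then, for every integer $k\ge1$, $c$ is represented by a linear network with dyadic rational data and at most*

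$$U^{1/k}\,2^{C^kD}$$

*arcs. In particular, $U^{o(1)}$ arcs suffice if $D=o(\log U)$. If $D\le(\log U)^{1-\eta}$ for a fixed $\eta>0$, then $U^{O(1/\log\log U)}$ arcs suffice.*

*Proof.* If $k>B$, parallel arcs suffice. Otherwise put $T=3\lceil U^{1/k}/3\rceil$, so that $U\le T^k\le4^kU$. We have

$$c^*(\lambda)-c^*(\lambda-1)=\#\{t:g(t)<\lambda\}.$$

Extend $c$ to $\{0,\dots,T^k\}$ with its last slope, and add an affine function so that $c(0)=0$ and $g\ge0$. The assumptions of Section 2 then hold after $B$ and $D$ are increased by constant factors.

A single arc with cost zero and bounds $[0,1]$ is a $(1,j)$-player. To play a piece whose only horizontal edge has ordinate $g_0$, use the flow $t$ and the potentials $\pi_{\rm out}=-\pi_{\rm in}=(\lambda-g_0)/2$. One vertical move reaches the start. A vertical and a horizontal move return to zero. We may take $q=4$ and $L_0=2^{O(D)}$.

Apply Lemma 5 $k$ times. The parameters and sizes satisfy

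$$L_{i+1}=L_i^{C_0},\qquad s_{i+1}\le L_{i+1}(T+s_i).$$

Hence $s_k\le T\,2^{O(C_0^kD)}$.

Consider the play of the piece $(0,0,2^B)$ of length $T^k$. Impose its initial supplies by arcs from a new node, with equal lower and upper bounds. These supplies sum to zero, so flow is conserved at that node. By (2.1) and (2.2), the minimum cost of sending $t\in[0,T^k]$ further units from *in* to *out* is the interpolant of $c$ plus an affine function. An arc in series with bounds $[0,U]$ restricts the domain and corrects the slope. A loop with fixed flow corrects the constant.

For the last two assertions, take $k$ tending to infinity sufficiently slowly, and $k=\max\{1,\lfloor\frac\eta2\log_C\log U\rfloor\}$, respectively. □

Let IP denote problem P with integer flows.

**Theorem 2.** *Suppose that every function $t\mapsto c_a(l_a+t)$ satisfies the hypotheses of Theorem 1 with depth $D$. Replacing each arc by a network that depends only on its own cost and bounds gives a linear minimum cost flow problem with $O(mU^{1/k}2^{C^kD})$ arcs and the same optimal value as IP. Rounding any optimal solution along cycles yields an optimal solution of IP.*

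*Proof.* Use the network of Theorem 1 in parallel with an arc carrying the fixed amount $l_a$. The result is equivalent to P with interpolated costs. Let $x$ be optimal. The costs are linear on the intervals $[\lfloor x_a\rfloor,\lceil x_a\rceil]$. While $x$ is not integral, its fractional arcs contain an undirected cycle. Push flow round it, in a direction that does not increase the cost, until an arc becomes integral. After at most $m$ such steps the flow is integral. □

We turn to real costs, under the Lipschitz assumption of [8]. The minimizer in condition (ii) below is a value of a proximal map of $c$.

**Theorem 3.** *Let $c$ be convex on $[0,U]$, where $U$ is an integer, and let $c'$ be $K$-Lipschitz. Let $b\ge2$ be an integer such that $U$, $K$, $|c(0)|$, $|c'(0)|$ and $1/\epsilon$ are at most $2^b$. Suppose that circuits of depth $D\ge\log_2b$ compute*

(i) *a multiple of $2^{-7b}$ within $2^{-7b}$ of $c(x)$, for multiples $x$ of $2^{-b}$;*

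(ii) *the minimizer of $c(x)+2^{-4b}x^2-\theta x$ on $[0,U]$ to within $2^{-b}$, for multiples $\theta$ of $2^{-6b}$ with $O(b)$ bits.*

*Then, for every $k\ge1$, some linear network with at most $4^{b/k}2^{O(C^kD)}$ arcs carries exactly the amounts in $[0,U]$ and has minimum cost within $\epsilon$ of $c$. If $D=o(b)$, then $2^{o(b)}$ arcs suffice.*

*Proof.* For integers $0\le t\le2^bU$, let $\tilde c(t)$ be $2^{7b}$ times the value computed in (i) at $2^{-b}t$, plus $2^bt^2$. This is an integer. Its second differences are at least $2^{b+1}-4>0$.

For an integer $\lambda$, let $x$ be the exact minimizer in (ii) with $\theta=2^{-6b}\lambda$. The slope $\tilde c(t+1)-\tilde c(t)$ exceeds $\lambda$ if $t\ge2^bx+1$, and is less than $\lambda$ if $t\le2^bx-2$. So $\tilde c^*(\lambda)$ is found by testing $O(1)$ integers near the computed minimizer, in depth $O(D)$.

Apply Theorem 1 to $\tilde c$. Multiply all bounds by $2^{-b}$ and all unit costs by $2^{-6b}$. Interpolation, the quadratic term and rounding give a total error of at most

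$$K2^{-2b}/8+2^{-2b}+2^{-7b}\le\epsilon.\qquad\square$$

If these hypotheses hold for every arc with accuracy $\epsilon/(2m)$, an optimal solution of the resulting single linear problem is $\epsilon$-optimal for P.

## 5 CONCLUDING REMARKS

Theorem 1 applies to very irregular costs. Take any Boolean function $f$ of depth $D$ on binary strings. Map each $y\in\{0,1\}^r$ to an integer whose $i$th octal digit, counted from the left, is taken from $\{3,4\}$ or $\{1,6\}$ according to $f(y_1\cdots y_{i-1})$. The bit $y_i$ selects the smaller or the larger digit. Let $X$ be the resulting set, and put $c(t)=\sum_{x\in X}\max\{t-x,0\}$ on $[0,8^r]$.

This cost has $U^{1/3}$ breakpoints on a Cantor set that depends on $f$ at every scale. An initial segment of $X$ is a union of at most $r+1$ complete subtrees, and each subtree has a known mean. Hence $c$ and $c^*$ have depth $O(D+\log r)$, and $U^{o(1)}$ arcs represent $c$ whenever $D=o(r)$.

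Some hypothesis beyond convexity is necessary. By [6], there are sets $X\subseteq\{1,\dots,2r\}$ for which every extended formulation of $\operatorname{conv}\{(t,t^2):t\in X\}$ has $\Omega(\sqrt{r/\log r})$ inequalities. The lower boundary of this polygon is an integer-valued convex cost. A representing network with $s$ arcs gives a formulation with $2s+2$ inequalities.

Conversely, a network with $U^{o(1)}$ arcs and data of $U^{o(1)}$ bits yields circuits of *size* $U^{o(1)}$ for $c$ and $c^*$, because linear flow problems are solvable in polynomial time. Depth $o(\log U)$ is equivalent to *formula* size $U^{o(1)}$ [13]. At this scale, linear networks therefore lie between formulas and circuits for the pair $(c,c^*)$.

Two questions remain unresolved here. The first is whether the hypothesis on $c^*$, which we use to look across long flat parts of the diagram, can be removed. The second is whether size polynomial in $2^D$ is always possible. The replacement of $L$ by $L^{C_0}$ in Lemma 5 prevents the present construction from reaching that bound.
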